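# An Exact Characterization of Linear Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in Gold's model can be made to pay for each mind change by lowering a counter. Sharma, Stephan and Ventsov distinguished four types of counters. Ordinal counters (Type 2) correspond to convergence on all functions, and partially ordered counters without computable descending sequences (Type 4) correspond to convergence on all computable functions. For linearly ordered counters without computable descending sequences (Type 3) they left a gap: convergence on all functions computable from the halting problem is sufficient, while convergence on all functions of hyperimmune-free degree is necessary.

The present paper closes this gap. A learner has a Type 3 counter if and only if it converges on every function of hyperimmune-free degree. The learner need not be changed, and the counter can be computed from its program. The proof replaces the Kleene–Brouwer ordering by a new decidable linear ordering of the strings, in which a computable tree has a computable descending sequence exactly when it has a computably bounded branch.

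It follows that an oracle can replace the halting problem in the earlier sufficient condition if and only if it has PA degree. The characterization is also applied to hypothesis spaces, behaviourally correct learning and learning from text.

## 1 Introduction

In identification in the limit, introduced by Gold [9], a machine reads longer and longer initial segments of a function $f$ and answers each of them with a program. It learns $f$ if its answers are eventually one fixed program for $f$, and it learns a class if it learns every member. The model does not restrict how often the machine revises its answer before it settles.

Constant bounds on the number of these mind changes were studied by Barzdins and Freivalds [3] and by Case and Smith [5]. Freivalds and Smith [8] let the learner count down a constructive ordinal instead. Ambainis, Freivalds and Smith [1] considered other linear orderings. Sharma, Stephan and Ventsov [17] arranged such bounds into four types, according to the ordered set $Q$ in which the counter moves.

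**First type.** $Q$ is a finite linear ordering.

**Second type.** $Q$ is a well-ordering.

**Third type.** $Q$ is a linear ordering with no computable infinite descending sequence.

**Fourth type.** $Q$ is a partial ordering with no computable infinite descending sequence.

They proved that the types form a proper hierarchy, and they described them by the inputs on which a learner converges, correctly or not. The second type corresponds to convergence on all functions; Ambainis, Jain and Sharma [2] have the related result for languages. The fourth type corresponds to convergence on all computable functions.

For the third type they obtained two separate conditions. It suffices that the learner converges on every function computable from the halting problem $K$ [17, Theorem 2.1]. It is necessary that it converges on every function of hyperimmune-free degree [17, Theorem 2.3]. This leaves the question whether any convergence condition captures the third type. The answer is yes, and the results are as follows.

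**The Characterization:** The necessary condition is also sufficient (Theorem 3.1). An equivalent condition avoids Turing degrees: for each computable timetable, there is a constant bound on the number of mind changes that can occur on schedule.

**A New Ordering of Trees:** The counter in [17] is a Kleene–Brouwer ordering of the tree of mind changes. The same ordering underlies Lu's recent characterization of consistent prediction by arbitrary, possibly noncomputable, learners [11]. Orderings of this kind are not adequate here (Theorem 2.3). The main construction is therefore a different linear ordering of the strings (Theorem 2.2).

This construction also bears on a question from order theory. Rosenstein and Statman showed that a computable partial ordering without computable descending sequences may have no computable linear extension with the same property; see [7, 16]. Rosenstein [16] showed that there always is such an extension computable from $K$. Cooper, Gay, Harris, Lee and Morphett [6] improved this to an $\omega$-c.e. extension. For trees, Theorem 2.2 determines exactly when a computable extension exists, and it supplies one ordering that works whenever any does.

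**Mind Changes and Oracles:** Convergence on all $A$-computable functions guarantees a bound of the third type exactly when $A$ has PA degree. In particular, $K$ can be replaced by a low oracle. If $A$ has PA degree and is hyperimmune-free, the condition is also necessary. No oracle below $K$ gives an equivalence (Theorem 4.2).

**Other Learning Models:** The characterization yields counterparts for the third type of results in [17] on hypothesis spaces, behaviourally correct learning and language learning (Sections 5 and 6).

The notation follows Odifreddi [13]. Strings are members of $\mathbb N^*$, the empty string is $\lambda$, and $\preceq$ is the prefix relation. The prefix of length $n$ of a string or function $f$ is $f[n]$. A *tree* is a nonempty set of strings closed under prefixes. Branches and descending sequences are always infinite. A function is *computably bounded* if it has a computable majorant. A function or set $f$ is *hyperimmune-free* if every total function computable from $f$ is computably bounded. This property is inherited by everything computable from $f$. An oracle has *PA degree* if it computes a branch of every infinite computable binary tree.

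Three classical facts are used.

- **(F1)** A computable tree has a computably bounded branch iff it has a hyperimmune-free branch. The forward direction is the basis theorem of Jockusch and Soare [10].
- **(F2)** An oracle of PA degree computes a branch of every computable tree that has a computably bounded branch. There is an infinite computable binary tree all of whose branches have PA degree. The PA degrees include the degree of $K$, some low degrees and some hyperimmune-free degrees [10, 13].
- **(F3)** No noncomputable set $A\le_T K$ is hyperimmune-free (Miller and Martin [12]).

## 2 Ordering Trees

This section constructs the ordering in which the counters will move. The *weight* of a string $\sigma$ is
$$\|\sigma\|=|\sigma|+\sum_{k<|\sigma|}\sigma(k).$$
There are only finitely many strings of each weight, and a proper extension of $\sigma$ is heavier than $\sigma$. Let $W_0,W_1,\ldots$ be a standard numbering of the enumerable sets of strings.

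The first step deals with a single enumerable set $W$, to be thought of as the range of a possible descending sequence. Each string receives a rank, and strings of higher rank will later be placed lower. Either the members of $W$ reach arbitrarily high ranks, which yields a computable bound on a branch, or the highest rank they reach contains only finitely many strings.

**Lemma 2.1** *From an index of an enumerable set $W$ of strings one can compute a program for a total function $r:\mathbb N^*\to\mathbb N$ with the following properties.*

(a) *If $\sigma\preceq\tau$ then $r(\sigma)\le r(\tau)$.*

(b) *Every tree on which $r$ is unbounded has a computably bounded branch.*

(c) *If $W$ is nonempty and $r$ is bounded on $W$, then only finitely many strings have the rank $\max\{r(\sigma):\sigma\in W\}$.*

**Proof** The weights are cut into intervals $I_k=\{x:t_k\le x<t_{k+1}\}$. Say that a string *visits* $I_k$ if one of its prefixes, possibly the string itself, has its weight in $I_k$.

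Put $t_0=0$. Suppose that $t_0<\dots<t_n$ are defined and finite. Let $t_{n+1}$ be the least $s>t_n$ for which there is a string $\sigma$ such that

- $\sigma$ is enumerated into $W$ within $s$ steps,
- $\sigma$ visits each of $I_0,\ldots,I_{n-1}$, and
- $t_n\le\|\sigma\|<s$.

If there is no such $s$, put $t_{n+1}=\infty$ and $I_k=\emptyset$ for all $k>n$.

Each candidate $s$ can be tested effectively. Hence, given $x$, one can list all $t_k\le x$ and find the interval containing $x$. So
$$r(\sigma)=\min\{k:\sigma\text{ does not visit }I_k\}$$
is total and computable, uniformly in the index of $W$. Property (a) holds because an extension of $\sigma$ visits every interval that $\sigma$ visits.

For (b), let $r$ be unbounded on a tree $T$. Then no $I_k$ is empty, so all $t_k$ are finite and $h(k)=t_{k+2}$ is a total computable function. Given $n$, choose $\sigma\in T$ with $r(\sigma)>n$, and choose prefixes $\eta_0,\ldots,\eta_n$ of $\sigma$ with $\|\eta_k\|\in I_k$. Their weights, and hence their lengths, are strictly increasing, so $|\eta_k|\ge k$. For $k<n$ the number $\sigma(k)$ is thus an entry of $\eta_{k+1}$, and
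$$\sigma(k)<\|\eta_{k+1}\|<h(k).$$
So $T$ contains strings of every length that lie pointwise below $h$. By König's lemma it has a branch below $h$.

For (c), note that if $t_{k+1}$ is finite, the string witnessing its definition belongs to $W$ and has rank at least $k+1$. As $r$ is bounded on $W$, there is an $n$ with $t_n$ finite and $t_{n+1}=\infty$. As $W$ is nonempty, $n\ge1$, and so some member of $W$ has rank at least $n$. A member of larger rank would visit $I_0,\ldots,I_n$ and have weight at least $t_n$, which would make $t_{n+1}$ finite. The maximum of $r$ on $W$ is therefore $n$. A string of rank $n$ does not visit $I_n=\{x:x\ge t_n\}$, so its weight is below $t_n$. There are only finitely many such strings. ∎

The next theorem treats all enumerable sets at once by interleaving ranks with the entries of a string. The set $W_e$ is handled separately inside each block of strings that the first $e$ comparisons have not told apart.

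**Theorem 2.2** *There is a decidable linear ordering $\lhd$ of $\mathbb N^*$ with the following properties.*

(a) *If $\sigma\prec\tau$ then $\tau\lhd\sigma$.*

(b) *Every tree that contains a computable $\lhd$-descending sequence has a computably bounded branch.*

(c) *For every oracle $A$, every computable tree that contains an $A$-computable $\lhd$-descending sequence has an $A'$-computable branch.*

**Proof** Order $\mathbb Z\times\mathbb N$ lexicographically. By recursion on $e$, a pair $\kappa_e(\sigma)\in\mathbb Z\times\mathbb N$ is assigned to every string $\sigma$ with $|\sigma|>e$.

Suppose that programs for $\kappa_0,\ldots,\kappa_{e-1}$ are given. For $u\in(\mathbb Z\times\mathbb N)^e$ let
$$X_u=\{\sigma:|\sigma|>e\text{ and }(\kappa_0(\sigma),\ldots,\kappa_{e-1}(\sigma))=u\}.$$
These sets are uniformly decidable and partition the strings of length greater than $e$. Compute an index of $W_e\cap X_u$, and let $r_u$ be the function that Lemma 2.1 provides for this index. Put
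$$\kappa_e(\sigma)=(-r_u(\sigma),\,\sigma(e))\qquad\text{for }\sigma\in X_u.$$
This produces a program for $\kappa_e$ effectively from the earlier programs. Hence the *key*
$$\kappa(\sigma)=(\kappa_0(\sigma),\ldots,\kappa_{|\sigma|-1}(\sigma))$$
is computable from $\sigma$. Its second components spell out $\sigma$, so distinct strings have distinct keys. Note that $\kappa_e(\sigma)$ may depend on all entries of $\sigma$.

Let $\tau\lhd\sigma$ if either $\kappa(\tau)$ properly extends $\kappa(\sigma)$, or the keys differ at some common position and $\kappa_e(\tau)<\kappa_e(\sigma)$ at the first such position $e$. This is the Kleene–Brouwer comparison applied to the keys, so $\lhd$ is a decidable linear ordering.

For (a), let $\sigma\prec\tau$. If the keys agree at all positions below $|\sigma|$, then $\kappa(\tau)$ properly extends $\kappa(\sigma)$. Otherwise let $e$ be the first position at which they differ. Then $\sigma$ and $\tau$ lie in the same $X_u$ with $|u|=e$, and $\sigma(e)=\tau(e)$. So $r_u(\sigma)\ne r_u(\tau)$, and Lemma 2.1(a) gives $r_u(\sigma)<r_u(\tau)$. Thus $\kappa_e(\tau)<\kappa_e(\sigma)$. In both cases $\tau\lhd\sigma$.

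For (b) and (c), let $\sigma_0\rhd\sigma_1\rhd\cdots$ be any descending sequence in a tree $T$ that has no computably bounded branch.

*Claim.* For every $e$ there is a sequence $u_e$ of length $e$ such that

1. almost all terms $\sigma_n$ lie in $X_{u_e}$;
2. $r_{u_e}$ has a maximum on the terms lying in $X_{u_e}$, and almost all terms attain it;
3. $\sigma_n(e)$ is eventually constant.

Statement 1 holds for the empty sequence $u_0$, since at most one term is $\lambda$. Suppose that it holds for $u_e$. The terms in $X_{u_e}$ have keys that agree before position $e$, so $\kappa_e(\sigma_n)$ is nonincreasing along these terms. Hence $r_{u_e}(\sigma_n)$ is nondecreasing along them. It is bounded, by Lemma 2.1(b) and the assumption on $T$. This proves statement 2.

Once the rank is constant, the natural numbers $\sigma_n(e)$ are nonincreasing, which proves statement 3. So there is a pair $p$ with $\kappa_e(\sigma_n)=p$ for almost all $n$. Let $u_{e+1}$ be $u_e$ followed by $p$. At most one string has the key $u_{e+1}$, so almost all terms have keys properly extending $u_{e+1}$. This is statement 1 for $e+1$, and the claim follows.

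Suppose now that the sequence is computable. Its range is $W_e$ for some $e$. By construction, $r_{u_e}$ is the function of Lemma 2.1 for the set $W_e\cap X_{u_e}$. By the claim, $r_{u_e}$ has a maximum on this set and attains it at infinitely many strings. This contradicts Lemma 2.1(c) and proves (b).

For (c), a computable tree with a computably bounded branch has a $K$-computable branch by (F2). For any other tree the claim applies. If the sequence is $A$-computable, then $g(e)=\lim_n\sigma_n(e)$ exists for all $e$ and is $A'$-computable. Every prefix of $g$ is a prefix of some $\sigma_n$, so $g$ is a branch. ∎

The converse of (b) holds for every decidable linear ordering of a computable tree $T$ that places proper extensions lower. The argument is the one used for [17, Theorem 2.3]. If $T$ has a branch below a computable $h$, let $\mu_n$ be the greatest string of length $n$ in $T$ that lies pointwise below $h$. Then $\mu_{n+1}<\mu_{n+1}[n]\le\mu_n$, so the $\mu_n$ form a computable descending sequence.

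Consequently, *a computable tree, ordered by reverse extension, has a computable linear extension without computable descending sequences iff it has no computably bounded branch.*

In a Kleene–Brouwer ordering the extensions of any string form a convex set, however the immediate successors of each string are arranged. A standard coding of the halting problem shows that this feature had to be given up.

**Theorem 2.3** *Let $<$ be a decidable linear ordering of $\mathbb N^*$ that places proper extensions lower and makes every set $\{\tau:\tau\succeq\sigma\}$ convex. Then some computable tree without computably bounded branches contains a computable $<$-descending sequence.*

**Proof** For a string $\eta$, let $\eta^+$ be the greater and $\eta^-$ the smaller of $\eta0$ and $\eta1$. Enumerate $K$ in stages $1,2,\ldots$. Build a string $\tau_s$ of length $2s$ from $\lambda$ in rounds $e=0,\ldots,s-1$. In round $e$, replace the current string $\eta$ by $\eta^-t$ if $e$ enters $K$ at a stage $t\le s$, and by $\eta^+0$ otherwise.

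If no $e<s$ enters $K$ at stage $s+1$, then $\tau_s\prec\tau_{s+1}$. Otherwise the least such $e$ gives a string $\eta$ with $\eta^+\preceq\tau_s$ and $\eta^-\preceq\tau_{s+1}$. The extensions of $\eta^-$ and those of $\eta^+$ form disjoint convex sets. So in both cases $\tau_{s+1}<\tau_s$.

Let $T$ consist of the strings $\eta$, $\eta0$ and $\eta1$, where $\eta$ ranges over the prefixes of even length of the $\tau_s$. A string $\eta$ of length $2m$ is a prefix of some $\tau_s$ iff it is one for
$$s=\max\{m,\eta(1),\eta(3),\ldots,\eta(2m-1)\}.$$
So $T$ is a computable tree.

If $g$ is a branch of $T$, then every prefix of $g$ is a prefix of $\tau_s$ for arbitrarily large $s$. Hence each $e\in K$ enters $K$ at stage $g(2e+1)$. A computable majorant of $g$ would therefore decide $K$. ∎

## 3 Learning Functions

A *learner* is a total computable map $M:\mathbb N^*\to\mathbb N$. A string $\sigma a$ is a *mind change point* of $M$ if $M(\sigma a)\ne M(\sigma)$. The learner *converges* on $f$ if only finitely many prefixes of $f$ are mind change points, and it *diverges* on $f$ otherwise.

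Let $Q$ be an enumerable ordered set whose elements can be compared by an algorithm. A *counter* for $M$ is a computable map $c:\mathbb N^*\to Q$ such that $c(\sigma a)\le c(\sigma)$ always holds, with strict inequality at the mind change points. The type of the counter is the type of $Q$. A class is learnable with a bound of a given type if some learner for it has a counter of that type.

Theorem 2.2 gives every learner a canonical counter. Fix a computable enumeration $\rho_0,\rho_1,\ldots$ of all strings without repetitions, and let
$$T_M=\{i_0\ldots i_{n-1}:n\ge0\text{ and }\rho_{i_0}\prec\dots\prec\rho_{i_{n-1}}\text{ are mind change points of }M\}.$$
This is a computable tree. A branch $g$ determines the function $\bigcup_k\rho_{g(k)}$, and the mind change points along a function can be listed from that function. This gives the following observation.

> $(*)$ Every branch of $T_M$ computes a function on which $M$ diverges, and every function on which $M$ diverges computes a branch of $T_M$.

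Let $c_M(\sigma)\in T_M$ list the indices of all mind change points that are prefixes of $\sigma$, in order of length. This list is properly extended at each mind change and stays the same otherwise. By Theorem 2.2(a), $c_M$ is a counter for $M$ with values in the decidable linear ordering $(T_M,\lhd)$. Programs for $T_M$ and $c_M$ can be computed from a program for $M$.

The main theorem can now be stated. Its implication (a) $\Rightarrow$ (b) is [17, Theorem 2.3], whose short proof is included for completeness.

**Theorem 3.1** *For every learner $M$ the following are equivalent.*

(a) *$M$ has a counter of the third type.*

(b) *$M$ converges on every hyperimmune-free function.*

(c) *For every computable function $h$ there is an $n$ such that no chain $\sigma_0\prec\dots\prec\sigma_n$ of mind change points of $M$ satisfies $\|\sigma_k\|\le h(k)$ for all $k\le n$.*

(d) *The counter $c_M$ with values in $(T_M,\lhd)$ is of the third type.*

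*In particular, a class is learnable with a mind change bound of the third type iff it has a learner that converges on every hyperimmune-free function.*

**Proof** (a) $\Rightarrow$ (b). Let $M$ have a counter of the third type with values in $Q$, and let $Q_s$ be the finite part of $Q$ enumerated within $s$ steps. Suppose that $M$ diverges on a hyperimmune-free $f$. The counter values at the mind change points along $f$ form an $f$-computable sequence $q_0>q_1>\cdots$. The stage at which $q_n$ enters $Q$ is computable from $f$, so there is a computable $h$ with $q_n\in Q_{h(n)}$ for all $n$.

Put $p_0=q_0$, and let $p_{n+1}$ be the greatest element of $Q_{h(n+1)}$ below $p_n$. If $p_n\ge q_n$, then $q_{n+1}$ is a candidate, so $p_{n+1}$ exists and $p_{n+1}\ge q_{n+1}$. Thus $Q$ has a computable descending sequence, a contradiction.

(b) $\Rightarrow$ (c). Suppose that (c) fails for $h$. The function $b(k)=\max\{i:\|\rho_i\|\le h(k)\}$ is computable, and $T_M$ contains arbitrarily long strings majorized by $b$. By König's lemma, $T_M$ has a computably bounded branch. By (F1) it has a hyperimmune-free branch. By $(*)$, $M$ diverges on a hyperimmune-free function.

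(c) $\Rightarrow$ (d). Suppose that $(T_M,\lhd)$ has a computable descending sequence. By Theorem 2.2(b), $T_M$ has a branch $g$ with a computable majorant $b$. The infinite chain $\rho_{g(0)}\prec\rho_{g(1)}\prec\cdots$ shows that (c) fails for $h(k)=\max\{\|\rho_i\|:i\le b(k)\}$.

(d) $\Rightarrow$ (a) is immediate. ∎

The new counter keeps the relativization property of the counter in [17]. If $M$ converges on all $A'$-computable functions, then $(T_M,\lhd)$ has no $A$-computable descending sequence, by $(*)$ and Theorem 2.2(c). In particular, it is a well-ordering if $M$ converges on all functions. So $c_M$ is also of the second type whenever $M$ has any counter of the second type.

## 4 Mind Changes and Oracles

This section determines which oracles can take the place of $K$ in [17, Theorem 2.1]. Let $\mathrm{Lin}$ be the collection of classes learnable with a bound of the third type. Let $\mathrm{Conv}(A)$ be the collection of classes having a learner that converges on all $A$-computable functions. In this notation, the earlier theorem gives $\mathrm{Conv}(K)\subseteq\mathrm{Lin}$.

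The separating examples are the classes of functions with finite support used in [17, Theorem 2.6]. Let $d(\sigma)$ arise from $\sigma$ by deleting all zeros and subtracting 1 from the remaining entries. For a computable tree $T$ put
$$S_T=\{\sigma0^\infty:d(\sigma)\in T\}.$$

**Lemma 4.1** *Let $T$ be a computable tree. Then $S_T\in\mathrm{Conv}(A)$ iff $T$ has no $A$-computable branch, and $S_T\in\mathrm{Lin}$ iff $T$ has no computably bounded branch.*

**Proof** On input $\sigma$, let $M$ find the longest prefix $\tau$ of $\sigma$ that does not end in 0 and satisfies $d(\tau)\in T$. The empty string always qualifies. Then $M$ outputs a program for $\tau0^\infty$ computed from $\tau$. This machine learns $S_T$. If it diverges on $f$, then infinitely many prefixes $\tau$ of $f$ qualify, and the strings $d(\tau)$ form an $f$-computable branch of $T$.

Conversely, let $N$ be any learner for $S_T$ and let $g$ be a branch of $T$. Start with $\sigma_0=\lambda$, and suppose that $\sigma_n$ satisfies $d(\sigma_n)=g[k]$. The functions $\sigma_n0^\infty$ and $\sigma_n\,(g(k)+1)\,0^\infty$ are distinct members of $S_T$. So $N$ cannot keep the guess $N(\sigma_n)$ forever on both. Search for a prefix $\sigma_{n+1}\succ\sigma_n$ of one of them with $N(\sigma_{n+1})\ne N(\sigma_n)$. Then $d(\sigma_{n+1})$ is $g[k]$ or $g[k+1]$, and the construction continues. The union of the $\sigma_n$ is a $g$-computable function on which $N$ diverges.

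These two observations prove the first equivalence. They also show that $S_T$ has a learner converging on all hyperimmune-free functions iff $T$ has no hyperimmune-free branch. The second equivalence now follows from Theorem 3.1 and (F1). ∎

**Theorem 4.2** *Let $A$ be any set.*

(a) *$\mathrm{Conv}(A)\subseteq\mathrm{Lin}$ iff $A$ has PA degree.*

(b) *$\mathrm{Lin}\subseteq\mathrm{Conv}(A)$ iff every computable tree with an $A$-computable branch has a computably bounded branch.*

(c) *If $A$ is hyperimmune-free and has PA degree, then $\mathrm{Lin}=\mathrm{Conv}(A)$.*

(d) *If $A\le_T K$, then $\mathrm{Lin}\ne\mathrm{Conv}(A)$.*

**Proof** (a) Let $A$ have PA degree, and let $M$ converge on all $A$-computable functions. By $(*)$, $T_M$ has no $A$-computable branch, so by (F2) it has no computably bounded branch. By Theorem 2.2(b), $c_M$ is of the third type.

If $A$ does not have PA degree, take an infinite computable binary tree $T$ all of whose branches have PA degree. None of them is $A$-computable, and all are computably bounded. By Lemma 4.1, $S_T\in\mathrm{Conv}(A)\setminus\mathrm{Lin}$.

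(b) Assume the condition on trees, and let $M$ have a counter of the third type. By Theorem 3.1, $(*)$ and (F1), $T_M$ has no computably bounded branch. So it has no $A$-computable branch, and $M$ converges on all $A$-computable functions. If the condition fails for a tree $T$, then $S_T\in\mathrm{Lin}\setminus\mathrm{Conv}(A)$ by Lemma 4.1.

(c) Every $A$-computable branch is computably bounded, so both (a) and (b) apply.

(d) A computable $A$ does not have PA degree, and (a) applies. Otherwise let $A_0,A_1,\ldots$ be a computable approximation of $A$. Let $T$ be the computable tree of all strictly increasing strings $\sigma$ with
$$A_{\sigma(j)}(i)=A_{\sigma(i)}(i)\qquad\text{for all }i\le j<|\sigma|.$$
The oracle $A$ computes a branch: choose $g(j)$ above all earlier values such that $A_{g(j)}$ agrees with $A$ on $0,\ldots,j$. Every branch $g$ computes $A$, because
$$A(i)=\lim_jA_{g(j)}(i)=A_{g(i)}(i).$$
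By (F3) no branch is hyperimmune-free, so by (F1) no branch is computably bounded. Thus the condition in (b) fails. ∎

By (F2) there are oracles as in (c). So the third type is characterized by convergence on the functions computable from one fixed oracle, just as the fourth type is characterized by the empty oracle.

## 5 Hypothesis Spaces and BC-Learning

By Theorem 3.1, any transformation of learners that preserves convergence on each input also preserves bounds of the third type. One example is the translation between hypothesis spaces in [17, Theorem 3.1], which is stated there for the second and fourth types.

**Theorem 5.1** *Let $f_0,f_1,\ldots$ and $g_0,g_1,\ldots$ be uniformly computable enumerations of the same class $S$. If $S$ is learnable with a bound of the third type when guesses are indices in the first enumeration, then the same holds for the second enumeration.*

**Proof** Let $M$ be the given learner. Let $N(\sigma)$ be the least $j$ such that $g_j$ agrees with $f_{M(\sigma)}$ below $|\sigma|$. Such a $j$ exists because both enumerations have range $S$. If $M$ converges to $i$ on some input, then $N$ converges on that input to the least $j$ with $g_j=f_i$. So $N$ learns $S$ and converges on all hyperimmune-free functions. Theorem 3.1 provides the counter. ∎

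Behaviourally correct (BC) learning can be expressed by prediction [5, 15]. A *predictor* is a partial computable map $P$ from strings to numbers. It learns $f$ if $P(f[x])$ is defined and equals $f(x)$ for almost all $x$.

Following [17, Section 4], $P$ makes a *hard mind change* on $f$ at $x$ if $P(f[x])$ is defined and differs from $f(x)$. A counter for $P$ is a computable map $c:\mathbb N^*\to Q$ that never increases along extensions and answers every hard mind change on $f$ at $x$ with a decrease $c(f[y+1])<c(f[y])$ at some $y\ge x$. The next theorem adds the third type to [17, Theorem 4.2].

**Theorem 5.2** *A predictor has a counter of the third type iff it makes only finitely many hard mind changes on every hyperimmune-free function.*

**Proof** Let $c$ be a counter of the third type for $P$. With its values coded as numbers, $c$ is a learner that has itself as a counter. By Theorem 3.1 it decreases only finitely often along any hyperimmune-free $f$. So $P$ makes only finitely many hard mind changes on $f$.

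For the converse, let $E(\sigma)$ be the number of $x<|\sigma|$ such that $P(\sigma[x])$ halts within $|\sigma|$ steps with a value other than $\sigma(x)$. The map $E$ is total, computable and nondecreasing along extensions. A hard mind change on $f$ at $x$ makes $E(f[y+1])>E(f[y])$ for some $y\ge x$. By hypothesis, $E$ converges on every hyperimmune-free function. So $c_E$ is of the third type by Theorem 3.1, and it is a counter for $P$. ∎

## 6 Language Learning

A *text* for a set $L\subseteq\mathbb N$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs. A *language* is an enumerable set. A machine learns a language if it converges on each of its texts to an enumeration index of the language. After coding $\#$, texts are functions, and counters are defined as in Section 3.

For the fourth type, [17, Theorem 6.1] passes from convergence on computable texts to convergence on all texts of enumerable sets. The same locking sequence technique [4, 14] gives the corresponding statement for the third type.

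**Theorem 6.1** *For a class $S$ of languages the following are equivalent.*

(a) *$S$ is learnable from text with a mind change bound of the third type.*

(b) *Some learner for $S$ converges on every hyperimmune-free text.*

(c) *Some learner for $S$ converges on every text of every set that is enumerable relative to a hyperimmune-free oracle.*

**Proof** Conditions (a) and (b) are equivalent by Theorem 3.1. Condition (c) implies (b), since every set is enumerable relative to each of its texts.

Let $M$ be as in (b), and let $L$ be enumerable relative to a hyperimmune-free $A$. Call a string $\eta$ over $L\cup\{\#\}$ *stable* if $M(\eta\tau)=M(\eta)$ for all strings $\tau$ over $L\cup\{\#\}$. A stable string exists. Otherwise $A$ could build a text for $L$ on which $M$ diverges, by alternately searching for an extension that changes the guess and appending the next symbol of a fixed $A$-computable text for $L$.

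Define a learner $N$ as follows. On input $\sigma$, let $C$ consist of $\#$ and the symbols in $\sigma$. In a fixed enumeration of all strings, find the first $\eta\in C^*$ such that $M(\eta\tau)=M(\eta)$ for all $\tau\in C^*$ with $|\eta\tau|\le|\sigma|$. Output $M(\eta)$. The search ends because $\#^{|\sigma|}$ passes the test.

On any text for $L$, the first stable string $\eta$ passes the test from some point on, and each earlier string fails it from some point on. So $N$ converges to $M(\eta)$. If $L\in S$, then $\eta$ extends to a text for $L$, on which $M$ converges to $M(\eta)$. Hence this guess is correct, and $N$ witnesses (c). ∎

## 7 Conclusion and Future Work

Each of the three nonconstant types of mind change bounds is now characterized by a convergence condition, as Table 1 shows.

| Type | The learner converges on | Source |
|---|---|---|
| second | all functions | [2, 17] |
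| third | all hyperimmune-free functions | Theorem 3.1 |
| fourth | all computable functions | [17] |

*Table 1: Convergence conditions for the types of mind change bounds*

Two questions are not addressed here. The first is to characterize, for a given oracle $A$, the learners that have a computable linearly ordered counter with no $A$-computable descending sequence. Relativizing Theorem 3.1 does not answer it, because the relativized counter is only $A$-computable. The second, proposed in [17], is to describe language learning of the third type by tell-tale sets. Condition (c) of Theorem 3.1 may be a useful starting point, since it refers only to finite chains.
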